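# Which Computations Can Be Load Balanced by Rateless Codes? Dichotomies for Scalar Analytic Functions and for Commuting Codes on Finite Alphabets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rateless codes allow workers of unknown speeds to multiply an $m$-row matrix by a vector after jointly finishing $m+o(m)$ coded row-vector products. We ask for which other functions $f(\mathbf a,x)$ of a stored row $\mathbf a$ and a later query $x$ this is possible. We prove three characterizations for exact recovery, finitely many possible queries, at least three workers, and any fixed storage redundancy $\alpha>1$. For scalar real-analytic $f$, piecewise smooth encoders and locally Lipschitz decoders, such codes exist on some open set of rows if and only if $f(\mathbf a,x)=\sigma_x(\langle\varphi(\mathbf a),\psi(x)\rangle)$ on some open set, with $\varphi$ and $\sigma_x$ invertible. For finite alphabets and codes whose coded results are functions of the uncoded results, they exist if and only if $f$ satisfies the tractability criterion of the counting constraint satisfaction dichotomy. A new random rateless code works for all such $f$, although we give no efficient implementation of it. For finitely many possible rows and binary outputs, with no restriction on the code, they exist if and only if $f$ is affine over $\mathbb F_2$ after relabeling the rows.

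## 1 Introduction

Many distributed jobs evaluate one function on every row of a stored dataset. A query $x$ arrives, and the system must return $f(\mathbf a_1,x),\dots,f(\mathbf a_m,x)$. In matrix-vector multiplication $f$ is an inner product. In other applications it is a distance, a polynomial, or the prediction of a model $x$ on a data point $\mathbf a$.

**The Problem of Non-Linear Computations.** Slow workers delay such jobs, and moving their data to faster workers may be impractical. Mallick, Chaudhari, Sheth, Palanikumar and Joshi [1] showed that coding solves this problem for inner products. If the workers store LT-coded rows [2], then $m+o(m)$ results suffice, regardless of which workers supply them. They left the design of rateless codes for non-linear computations as an open problem. Since linear codes are a poor match for non-linear functions, one might hope to succeed with a non-linear encoder and decoder tailored to $f$. We study when this is possible with exact recovery and vanishing overhead.

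### 1.1 Previous Solution Approaches

**Linear Encoding.** MDS codes protect linear computations against stragglers [3]. Lagrange coded computing [4] handles polynomials, with an overhead factor of about the degree. Its optimality proof assumes linear encoding. The limits in [5] on computing quadratic functions concern Reed-Solomon storage. Cut-set bounds for coded matrix multiplication allow non-linear codes [6], but in our setting a cut-set argument shows only that about $m$ results are needed.

**Non-Linear and Learned Encoding.** Kosaian et al. train neural networks as encoders and decoders [7], or as the function run on coded inputs [8]. Coded-InvNet [9] encodes through an invertible network, and general coded computing [10] handles smooth functions. These systems aim at approximate recovery. Rudow et al. [11] improve on the Lagrange threshold by adapting both encoding and decoding to the data points. Thus a converse for linear codes need not extend to other schemes.

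### 1.2 A Structural Approach and its Benefits

We derive structure in $f$ from the existence of a code. A near-perfect code contains three blocks of coded rows, any two of which complete the job when added to a common fourth block. The three blocks behave approximately like two summands and their sum. We show that this approximate relation between long blocks forces exact identities for a single row. The approach has three benefits.

1. **No Assumed Linearity.** Neither the encoder nor the decoder has to be linear or systematic.
2. **Any Redundancy.** The converses hold for every number of workers $p\ge3$ and every redundancy $\alpha>1$. Additional storage does not avoid them.
3. **Matching Codes.** In each of the three settings below, the necessary condition is also sufficient.

**Relation to Earlier Techniques.** That three pairwise complementary decompositions can force an affine structure is a classical theme in web geometry [12] and universal algebra [13]. Our real converse is a version of this principle that tolerates errors proportional to the dimension. The finite converse uses the copy construction [14], an argument modeled on Ruzsa's entropy triangle inequality [15], and the single-letter theory of common information [16–18]. The finite construction uses Lovász's homomorphism-counting theorem [19], which Dyer and Richerby [21] applied to powers of a structure to decide their tractability criterion. To our knowledge, the characterizations below and the connection between coded computing and that criterion are new.

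### 1.3 Main Theoretical Results

Call a family of codes *near-perfect* if $m+o(m)$ finished evaluations suffice for exact recovery, however they are divided among the workers. The following theorem summarizes our results. Its terms are defined in Sections 2 and 3.

**Theorem 1.** *Fix $p\ge3$, $\alpha>1$, and a finite set of queries.*

1. *Let $f$ be scalar and real-analytic on a connected open subset of $\mathbb R^n$. Allow piecewise smooth encoders and locally Lipschitz decoders. Near-perfect codes exist on some nonempty open set of rows if and only if $f$ is generalized linear on some nonempty open set. Otherwise the relative overhead is $\Omega(\min\{\alpha-1,1\}/n)$ for large $m$.*
2. *Let the set of possible rows be finite. Near-perfect commuting codes exist if and only if $f$ is balanced.*
3. *Let the set of possible rows be finite and the outputs binary. Near-perfect codes of any kind exist if and only if the output vectors $(f(\mathbf a,x))_x$ form an affine space over $\mathbb F_2$.*

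Parts 1 and 3 say that, in those settings, matrix-vector multiplication is the only example up to a change of coordinates. In part 2, *commuting* means that the coded results are functions of the uncoded results, as in [1]. *Balance* is the condition that separates polynomial-time from #P-hard counting constraint satisfaction problems [20–22]. We do not know whether part 2 holds for non-commuting codes, for which we prove a weaker necessary condition.

### 1.4 Organization

Section 2 defines the model. Section 3 constructs the codes, and Section 4 states the converses and their consequences. Section 5 lists open questions. The proofs are in the Appendix.

## 2 Problem Formulation

### 2.1 System Model

Let $\mathcal A$ be the set of possible rows and $\mathcal X$ a finite set of queries. For data $\mathbf A=(\mathbf a_1,\dots,\mathbf a_m)$, the master wants

$$\mathbf b(\mathbf A,x)=(f(\mathbf a_1,x),\dots,f(\mathbf a_m,x)).$$

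Before $x$ is known, an encoder maps $\mathbf A$ to $m_e\ge\alpha m$ coded rows in $\mathcal A$. These are divided into $p$ lists of equal length, one per worker. On receiving $x$, each worker evaluates $f(\cdot,x)$ along its list. We call these values *responses*. A *progress pattern* consists of an initial segment of each list.

The master decodes from the query, the progress pattern, and the responses received. It knows the code but does not retain $\mathbf A$. We use two versions of this model.

**Real Model.** The set $\mathcal A\subseteq\mathbb R^n$ is open and connected, and each $f(\cdot,x)$ is real-valued and analytic. Let $k\le n$ be the maximum, over $\mathbf a$, of the rank of the gradients $\{\nabla_{\mathbf a}f(\mathbf a,x):x\in\mathcal X\}$.

A code *on* a nonempty open set $\Omega\subseteq\mathcal A$ need only handle $\mathbf A\in\Omega^m$. Its coded rows may lie anywhere in $\mathcal A$. The code is deterministic, and its encoder is *piecewise smooth*, meaning $C^\infty$ on a dense open subset of $\Omega^m$. Each decoder is locally Lipschitz on the responses that can occur. Networks with smooth or ReLU activations meet these regularity conditions.

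**Finite Model.** The set $\mathcal A$ is finite, and rows that agree on every query are identified. Encoders and decoders are arbitrary. As with LT codes, the code may be drawn at random, independently of the data.

### 2.2 Performance Criteria

**Definition 1 (Decoding Threshold).** A code has threshold $M$ and error $\delta$ if, for every $\mathbf A$, every $x$, and every progress pattern with at least $M$ rows, it recovers $\mathbf b(\mathbf A,x)$ with probability at least $1-\delta$. In the real model, $\delta=0$.

**Definition 2 (Near-Perfect Codes).** A sequence of codes with $m\to\infty$ is near-perfect if $M=m+o(m)$ and $\delta\to0$.

**Definition 3 (Commuting Code).** A code is commuting if, for each realization of the code and each $x$, all responses are functions of $\mathbf b(\mathbf A,x)$.

### 2.3 Benchmarks for Comparison

**Ideal Load Balancing.** The ideal strategy finishes when the workers have completed $m$ evaluations in total. A threshold lower bound gives a latency gap from this benchmark. Indeed, suppose a pattern with segment lengths $\ell_1,\dots,\ell_p$ is not decodable. Workers with constant speeds $\ell_j$ reach it at time $1$, whereas the ideal strategy finishes by time $(m+p)/\sum_j\ell_j$.

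**Two Workers.** Two workers can process the uncoded rows from opposite ends. This gives threshold $m$ for every $f$, so the assumption $p\ge3$ is necessary.

## 3 Proposed Rateless Coded Strategies

### 3.1 Generalized Linear Functions

**Definition 4.** A real function $f$ is *generalized linear* on an open set $\Omega$ if

$$f(\mathbf a,x)=\sigma_x(\langle\varphi(\mathbf a),\psi(x)\rangle)\qquad(\mathbf a\in\Omega,\ x\in\mathcal X).$$

Here $\varphi$ is an analytic diffeomorphism onto a convex open subset of $\mathbb R^n$, $\psi(x)\in\mathbb R^n$, and each $\sigma_x$ is analytic on an interval with nowhere vanishing derivative.

Such a function can be coded in the coordinates $\varphi$. Choose distinct positive numbers $\zeta_1,\zeta_2,\dots$, and take the $l$-th coded row to be

$$\varphi^{-1}\left(\frac{\sum_{i=1}^m\zeta_l^i\,\varphi(\mathbf a_i)}{\sum_{i=1}^m\zeta_l^i}\right).$$

The master applies $\sigma_x^{-1}$ to any $m$ responses, solves a Vandermonde system, and applies $\sigma_x$. This is a code on $\Omega$ with threshold exactly $m$.

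### 3.2 Balanced Functions

A nonnegative matrix is *block-rank-one* if, after deleting zero rows and columns and permuting the rest, it is block diagonal with positive blocks of rank one. For a joint distribution, this means that the two variables are independent given their common part.

An *instance* for a finite function $f$ consists of variables $z_1,\dots,z_J\in\mathcal A$ and constraints of the form $f(z_i,x)=f(z_j,x)$.

**Definition 5.** The function $f$ is *balanced* if, for every instance and any two disjoint nonempty tuples $U,V$ of its variables, the matrix

$$h(u,v)=\#\{\text{solutions with }U=u,\ V=v\}$$

is block-rank-one.

This is the strong balance condition of Dyer and Richerby [21], in the equivalent form of Cai, Chen and Lu [22].

For example, let $\mathcal A$ be any finite group and each $f(\cdot,x)$ a homomorphism. Solution sets are subgroups, so $f$ is balanced.

For a second example, let the rows be the leaves of a rooted tree, all at the same depth, and let query $x$ return the ancestor at depth $x$. In a uniform solution, two tuples are independent given the ancestors that the constraints force them to share. This function is therefore balanced too. If subtrees at the same depth have different numbers of leaves, no relabeling makes it linear.

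### 3.3 The Automorphism Code

Let $q=|\mathcal A|$ and fix $\eta>0$. Append $\lceil\eta m\rceil$ copies of every element of $\mathcal A$ to the data, in a fixed order. This gives a *padded word* $Z\in\mathcal A^N$, where $N=m+q\lceil\eta m\rceil$.

Let $\Gamma$ be the group of all permutations $g$ of the set $\mathcal A^N$ such that

$$\mathbf b(W,x)=\mathbf b(W',x)\iff\mathbf b(gW,x)=\mathbf b(gW',x)$$

for all words $W,W'$ and queries $x$. For each $x$, this group also acts on output vectors.

**Encoding.** Draw $g_1,g_2,\dots$ independently and uniformly from $\Gamma$. The $l$-th coded row is the first coordinate of $g_lZ$.

**Decoding.** Among output vectors of padded words consistent with the responses, choose one with the smallest $\Gamma$-orbit. Return its first $m$ entries. This is a form of minimum-entropy decoding [23].

The code is commuting by the definition of $\Gamma$. It is rateless because its rows are generated independently.

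**Theorem 2 (Threshold of the Automorphism Code).** *Let $f$ be finite and balanced, and fix $\eta>0$. Any fixed set of $\lceil(1+\eta)N\rceil$ responses suffices to recover $\mathbf b(\mathbf A,x)$ with probability $1-o(1)$ as $m\to\infty$, uniformly in $\mathbf A$ and $x$.*

Letting $\eta$ decrease slowly with $m$ gives near-perfect codes for every $p$ and every $\alpha>1$. This is a random coding theorem, and we make no claim about encoding or decoding time.

## 4 Performance Analysis

Throughout this section, $p\ge3$, $\alpha>1$, and $\gamma=\min\{\alpha-1,1\}/5$. Table 1 summarizes the characterizations.

| Function | Codes allowed | Near-perfect codes exist exactly when |
|---|---|---|
| Scalar analytic, on some open set | Piecewise smooth encoder, locally Lipschitz decoder | $f$ is generalized linear on some open set |
| Finite | Commuting | $f$ is balanced |
| Finite, with binary outputs | All | $f$ is affine after relabeling the rows |

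*Table 1. Conditions for near-perfect load balancing with exact recovery.*

### 4.1 Three Progress Patterns

All of our converses use only the three patterns in the next lemma.

**Lemma 1.** *Let $m\le M\le(1+\gamma)m$ and $s=\lfloor\gamma m\rfloor$. There are disjoint blocks $D_0,D_1,D_2,D_3$ of coded rows, of sizes $m_0=M-2s$ and $m_1=m_2=m_3=s$, such that $D_0$ together with any two of the other blocks is a progress pattern.*

We call $\{0,1,2\}$, $\{0,1,3\}$ and $\{0,2,3\}$ the *decoding sets*.

### 4.2 Real-Valued Functions

**Theorem 3 (Overhead for Analytic Functions).** *There is an absolute constant $c>0$ with the following property. In the real model, suppose that $f$ is not generalized linear on any nonempty open subset of $\Omega$. Then every code on $\Omega$ with $m\ge1/\gamma$ has threshold*

$$M\ge\left(1+\frac{c\gamma}{k}\right)m.$$

Together with Section 3.1, this proves part 1 of Theorem 1. For an infinite family of queries, the theorem can be applied to any finite subfamily.

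**Example.** Consider a network with two exponential units, $f(\mathbf a,x)=e^{a_1x}+e^{a_2x}$. Its outputs on $x=1,2,3$ satisfy $y_3=(3y_1y_2-y_1^3)/2$. Generalized linearity would give $y_3=\sigma(u_1(y_1)+u_2(y_2))$ on an open set. The ratio of the two partial derivatives of $y_3$ would then be a function of $y_1$ times a function of $y_2$. That ratio is $(y_2-y_1^2)/y_1$, which does not factor in this way. Hence this network has no near-perfect codes in the real model, even on an arbitrarily small ball.

**Remark 1.** The proof uses only that responses are scalar and smooth where the encoder is, and that the responses of one coded row have joint rank at most $k$. It therefore also covers workers that store $k$ real numbers per coded row and evaluate smooth functions other than $f$, in the spirit of [8].

In this larger model, the order $1/k$ is best possible. For $k\ge4$, take the outputs $y_1,\dots,y_k,\ y_1+y_2,\ y_1y_2$ on $(0,1)^k$. The quantity $\partial_1\log|\partial_2F/\partial_1F|$ differs between the last two outputs $F$, which rules out generalized linearity. Encode $y_1,\dots,y_k,y_1y_2$ linearly, omitting one of $y_3,\dots,y_k$ in rotation along each list. The threshold is $(1+O(1/k))m+O(p)$.

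### 4.3 Functions on Finite Alphabets

**Theorem 4 (Dichotomy for Commuting Codes).** *A finite function admits near-perfect commuting codes if and only if it is balanced.*

For a fixed finite constraint language, counting solutions takes polynomial time if the language is balanced and is #P-hard otherwise. Moreover, deciding balance is in NP. These results are due to [20, 21], and appear in the form used here in [22, Theorems 1 and 5 of the arXiv version].

**Corollary 1.** *Given the table of a finite function $f$, deciding whether it has near-perfect commuting codes is in NP. If it has such codes, the solutions of its instances can be counted in polynomial time. Otherwise, counting them is #P-hard.*

Without the commuting assumption, we obtain the following.

**Theorem 5 (Arbitrary Codes).** *Suppose that a finite function admits near-perfect codes. For a uniformly random row, any two tuples of its outputs have a block-rank-one joint distribution.*

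For example, the outputs $a_1$ and $a_1a_2$ on $\mathbb F_q^n$ violate this condition: the pairs $(0,0),(1,0),(1,1)$ occur, but $(0,1)$ does not. So for fixed $q$ and $n\ge2$, no encoder and decoder are near-perfect when the queries are all polynomials of degree at most two.

**Corollary 2 (Binary Outputs).** *A finite function with outputs in $\mathbb F_2$ admits near-perfect codes if and only if*

$$f(\mathbf a,x)=\langle\varphi(\mathbf a),\psi(x)\rangle+\beta(x)$$

*for some bijection $\varphi:\mathcal A\to\mathbb F_2^r$, vectors $\psi(x)\in\mathbb F_2^r$, and bits $\beta(x)$. In that case LT codes are near-perfect.*

## 5 Concluding Remarks

For scalar analytic functions, locally and under mild regularity of the code, near-perfect load balancing is confined to matrix-vector products in other coordinates. The same holds for binary outputs with no restriction on the code. On general finite alphabets, commuting codes reach exactly the balanced functions.

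Several questions remain. We do not know whether non-commuting codes can be near-perfect for an unbalanced finite function. We have not characterized vector-valued analytic functions or found an efficient version of the automorphism code. Finally, our converses concern exact recovery for all worker speeds. They leave room for approximate schemes, for schemes adapted to a particular delay distribution, and for schemes with a constant-factor overhead.

## Appendix A: Proof of Lemma 1

Choose three disjoint groups of $\lfloor p/3\rfloor\ge p/5$ workers. Each group stores at least $m_e/5\ge s$ rows. Since $m_e-M\ge(\alpha-1-\gamma)m\ge s$, we have

$$0\le M-2s\le m_e-3s.$$

So there is a progress pattern $D_0$ of size $M-2s$ that leaves at least $s$ rows unfinished in each group. Let $D_w$ consist of $s$ rows that extend this pattern within group $w$. Extensions in different groups are compatible. ∎

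A threshold can always be increased, so in the converses we assume $M\ge m$.

## Appendix B: Proof of the Real-Valued Converse

### B.1 A Test for Generalized Linearity

By analyticity, the gradients have rank $k$ on a dense open set. If $k=0$ then $f$ is generalized linear, so assume $k\ge1$. Inside $\Omega$, choose a box with analytic coordinates $(y_1,\dots,y_k,\rho)$, where the $y_i$ are the outputs of $k$ *basis queries*. Every output $F$ is then a function of $y\in B=J_1\times\dots\times J_k$ alone. Shrink the box so that each partial derivative $F_i$ is either identically zero or nowhere zero.

A *test* consists of an index, which we renumber as $1$, outputs $F,G$, and indices $j,j'\ne1$ such that $F_1,F_j,G_1,G_{j'}$ are nonzero. We allow $F=G$ and $j=j'$. Write $y=(t,\bar y)$, and let

$$\mathcal N=J_1^3\times J_2\times\dots\times J_k,\qquad d=\dim\mathcal N=k+2.$$

A point $(t_1,t_2,t_3,\bar y)$ of $\mathcal N$ describes three rows that share $\bar y$. Define two lists of their outputs:

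$$U=\big(F(t_1,\bar y),\,F(t_2,\bar y),\,t_3,\,(y_l)_{l\ne1,j}\big),$$

$$V=\big(t_1,\,G(t_2,\bar y),\,G(t_3,\bar y),\,(y_l)_{l\ne1,j'}\big).$$

Each list has $d-1$ entries with independent differentials. Put $\mu=F_j/F_1$ and $\nu=G_{j'}/G_1$, and let a superscript $(e)$ denote evaluation at $(t_e,\bar y)$. The kernels of the differentials of $U$ and $V$ are spanned by

$$X=\partial_j-\mu^{(1)}\partial_{t_1}-\mu^{(2)}\partial_{t_2},\qquad X'=\partial_{j'}-\nu^{(2)}\partial_{t_2}-\nu^{(3)}\partial_{t_3}.$$

These fields are independent, so $U$ and $V$ together have rank $d$.

**Lemma 2.** *If $[X,X']\in\operatorname{span}(X,X')$ everywhere for every test, then $f$ is generalized linear on the box.*

*Proof.* The bracket has no $\bar y$-components. Hence $[X,X']=\lambda(X-X')$ for a function $\lambda$, with $\lambda=0$ when $j\ne j'$. The $t_1$- and $t_3$-components give

$$\partial_{j'}\mu^{(1)}=-\lambda\mu^{(1)},\qquad\partial_j\nu^{(3)}=-\lambda\nu^{(3)}.$$

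The first equation shows that $\lambda$ depends only on $(t_1,\bar y)$, and the second that it depends only on $(t_3,\bar y)$. Thus $\lambda=\lambda(\bar y)$. The $t_2$-component is

$$-\partial_j\nu+\mu\,\partial_t\nu+\partial_{j'}\mu-\nu\,\partial_t\mu=\lambda(\nu-\mu).$$

Substituting the previous equations gives $\mu\,\partial_t\nu=\nu\,\partial_t\mu$. Altogether,

$$\partial_t\log|\mu|=\partial_t\log|\nu|,\qquad\partial_{j'}\partial_t\log|\mu|=0,\qquad\partial_{j'}\mu=0\ \text{ if }j'\ne j.\tag{1}$$

Take $G=F$ and let $j'$ range over the variables other than $y_1$ on which $F$ depends. The second identity shows that $\partial_t\log|\mu|$ depends only on $t$. The first shows that it is the same for every choice of $F$ and $j$.

Thus for each index $i$ there is an analytic function $\kappa_i$ such that

$$\partial_i\log|F_j/F_i|=-\kappa_i(y_i)$$

whenever $j\ne i$ and $F_iF_j\ne0$. Put $\kappa_i=0$ if there is no such pair $(F,j)$. Choose coordinates $u_i(y_i)$ with $u_i'>0$ and $u_i''=\kappa_iu_i'$.

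In these coordinates the ratio of partial derivatives is $(F_j/F_i)\,u_i'/u_j'$. It is independent of $y_i$ by construction, of $y_j$ by symmetry, and of the remaining variables by (1). So every nonconstant output has a nowhere vanishing gradient of constant direction. On a box, such a function has the form $\sigma(\langle u,\psi\rangle)$ with $\sigma'\ne0$. For constant outputs use $\psi=0$. Taking $\varphi=(u,\rho)$ completes the proof. ∎

### B.2 Proof of Theorem 3

We may assume $M\le(1+\gamma)m$ and use the blocks of Lemma 1. Put $\Delta=k(M-m)$. In this subsection, $\approx$, $\lesssim$ and $\gtrsim$ allow an additive error $O(\Delta)$ with an absolute constant. We will prove that $s=O(\Delta)$.

By Lemma 2, some test has $[X,X']\notin\operatorname{span}(X,X')$ at some point. By analyticity, this holds on a dense open set $\mathcal N^\circ\subseteq\mathcal N$.

Choose data in the coordinate box near which the encoder is smooth, and freeze all $\rho$-coordinates. The responses are now smooth functions on an open subset of $B^m$. The *rank* of a list of functions is the dimension of the span of their differentials. We use finitely many lists, and shrink domains as needed to make their ranks constant.

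For each query, the differentials of the true outputs lie in the span of the differentials of the responses in any decoding set. Indeed, a tangent vector that annihilates the latter also annihilates the former, because the decoder is locally Lipschitz.

**Step 1: Three datasets.** Let $Q_w$ list the responses of block $w$ to basis queries $2,\dots,k$. Let $Q$ list all four $Q_w$ together with the coordinates $\bar y$ of all $m$ rows. For these queries, a decoding set supplies $(k-1)M$ differentials whose span contains the $(k-1)m$ independent true ones. Therefore

$$\operatorname{rank}Q\approx(k-1)m,\qquad\operatorname{rank}Q_w\approx(k-1)m_w.$$

Let $\mathcal S$ be the set of triples of datasets, in a small neighborhood, that have the same value of $Q$. By the constant rank theorem, it is a manifold of dimension

$$3km-2\operatorname{rank}Q\approx dm.$$

The three datasets share their $\bar y$-coordinates, so $\mathcal S$ is a submanifold of $\mathcal N^m$ of codimension $O(\Delta)$. Write $\pi_i:\mathcal S\to\mathcal N$ for the $i$-th projection.

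For one dataset, all responses of block $w$ have rank at most $km_w$. The three datasets share $Q_w$. Their responses in block $w$ therefore have joint rank at most

$$3km_w-2\operatorname{rank}Q_w\approx dm_w.\tag{2}$$

If $\pi_i$ is not a submersion at a point, some nonzero covector on the $i$-th factor annihilates the tangent space of $\mathcal S$ there. Covectors on different factors are independent, so this happens for only $O(\Delta)$ indices. The other projections are submersions nearby, and their preimages of $\mathcal N^\circ$ are dense and open there. After shrinking $\mathcal S$, we may thus assume that $\pi_i(\mathcal S)\subseteq\mathcal N^\circ$ for all but $O(\Delta)$ *exceptional* indices.

**Step 2: Dimension counts.** On $\mathcal S$, let $\mathcal U$ be the span of the differentials of all entries of $U\circ\pi_i$, $1\le i\le m$. Each entry of $U$ specifies one of the three datasets and a query. Let $\mathcal U_w$ be the span of the differentials of the corresponding responses in block $w$. Define $\mathcal V$ and $\mathcal V_w$ in the same way, and put

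$$\mathcal C_w=\mathcal U_w+\mathcal V_w,\qquad\mathcal I_w=\mathcal U_w\cap\mathcal V_w.$$

We have $\dim\mathcal U\approx(d-1)m$ and $\dim\mathcal U_w\le(d-1)m_w$. The sum of the $\mathcal U_w$ over any decoding set contains $\mathcal U$. Hence

$$\dim\mathcal U_w\approx(d-1)m_w,\qquad\dim\sum_{w=0}^3\mathcal U_w\approx(d-1)m.$$

The same statements hold for $\mathcal V$.

Since $\mathcal U+\mathcal V=T^*\mathcal S$, the $\mathcal C_w$ in a decoding set span $T^*\mathcal S$. By (2), $\dim\mathcal C_w\approx dm_w$, and the map from their direct sum onto $T^*\mathcal S$ has a kernel of dimension $O(\Delta)$. Consequently $\dim\mathcal I_w\approx(d-2)m_w$, and the sum of the $\mathcal I_w$ over a decoding set has dimension $\approx(d-2)m$.

Let $K$ and $K'$ be the tangent distributions annihilated by $\sum_w\mathcal U_w$ and $\sum_w\mathcal V_w$, respectively. Each has dimension $\approx m$, and $K\cap K'=0$. The annihilator $\mathcal I$ of $K+K'$ therefore has dimension $\approx(d-2)m$, and it contains every $\mathcal I_w$. It follows that

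$$\mathcal I^*=(\mathcal I_0+\mathcal I_1+\mathcal I_2)\cap(\mathcal I_0+\mathcal I_1+\mathcal I_3)$$

has codimension $O(\Delta)$ in $\mathcal I$.

Let $K_{01}\subseteq K$ be the part annihilated by $\mathcal C_0+\mathcal C_1$. For $w=2,3$, let $K'_w\subseteq K'$ be the part annihilated by $\mathcal C_w$. On either $K$ or $K'$, the space $\mathcal C_w$ imposes $\lesssim m_w$ independent conditions. Thus $\dim K_{01}\gtrsim s$ and $\dim K'_w\gtrsim m-s$.

Imposing $\mathcal C_0$ on $K'_2\cap K'_3$ leaves only zero, so this intersection has dimension $\lesssim m-2s$. We conclude that

$$\dim K_{01}\gtrsim s,\qquad\dim(K'_2+K'_3)\gtrsim m.\tag{3}$$

**Step 3: Brackets forced to vanish by the code.** Take local vector fields $\xi$ in $K_{01}$ and $\xi'$ in $K'_w$, where $w\in\{2,3\}$. Both annihilate the $V$-responses of blocks $0,1$ and the $U$-responses of block $w$. Their bracket annihilates these functions too, and hence annihilates $\mathcal I_0+\mathcal I_1+\mathcal I_w$. Therefore

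$$\omega([\xi,\xi'])=0\qquad\text{for all }\omega\in\mathcal I^*.\tag{4}$$

**Step 4: The same brackets, row by row.** A vector $\xi\in K$ projects under $\pi_i$ to a multiple $\xi_iX$. Similarly, $\xi'\in K'$ projects to $\xi_i'X'$. These coordinates identify $K$ and $K'$ with subspaces of $\mathbb R^m$.

Fix a point of $\mathcal S$. For each nonexceptional $i$, choose a one-form $\omega_i$ near its image in $\mathcal N$ such that

$$\omega_i(X)=\omega_i(X')=0,\qquad\omega_i([X,X'])=1.$$

For $\lambda\in\mathbb R^m$ vanishing at the exceptional indices, set $\omega_\lambda=\sum_i\lambda_i\pi_i^*\omega_i$. This form annihilates $K+K'$ near the point. The formula for the exterior derivative gives

$$\omega_\lambda([\xi,\xi'])=-\mathrm d\omega_\lambda(\xi,\xi')=\sum_i\lambda_i\xi_i\xi_i'.\tag{5}$$

The vectors $\lambda$ for which $\omega_\lambda\in\mathcal I^*$ at the chosen point form a subspace of codimension $O(\Delta)$ in $\mathbb R^m$. An $r$-dimensional subspace contains a vector with at least $r$ nonzero coordinates. We can therefore choose such a $\lambda$ with only $O(\Delta)$ zeros.

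Consider the linear map $\xi\mapsto(\lambda_i\xi_i)_i$ on $K_{01}$. Its kernel has dimension $O(\Delta)$. By (4) and (5), its image is orthogonal to $K'_2+K'_3$, so by (3) the image also has dimension $O(\Delta)$. Hence $s=O(\Delta)$. Since $s\ge\gamma m/2$, we obtain $M-m\ge c\gamma m/k$. ∎

## Appendix C: Proof of the Coding Theorem

Throughout this appendix $f$ is balanced, $\eta$ is fixed, and error terms are uniform over the data. Logarithms have base two. The *type* of a word is its empirical distribution.

We use Lovász's theorem [19]: two finite relational structures of the same signature are isomorphic if and only if every finite structure has equally many homomorphisms to each.

### C.1 Orbits of Words and Pairs

An instance with two distinguished variables has a count matrix $h(a,b)$. Constant assignments are solutions, so $h(a,a)>0$. By balance, the support of $h$ is therefore an equivalence relation, and $h(a,b)=h_1(a)h_2(b)$ on this support.

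Let $\Theta$ be the finite set of all these supports. It is closed under intersection, as one sees by gluing instances at their distinguished variables. It contains the full relation and each relation

$$E_x=\{(a,b):f(a,x)=f(b,x)\}.$$

We apply relations in $\Theta$ to words coordinatewise. Let $\theta(W,W')$ be the smallest member of $\Theta$ relating $W$ to $W'$. Write $[a]_\theta$ for the class of $a$, and $O/\theta$ for the set of classes that meet a set $O$ of words.

**Lemma 3.** *The group $\Gamma$ preserves $\theta(W,W')$. Two pairs of words with the same respective types and the same value of $\theta$ lie in the same $\Gamma$-orbit.*

*Proof.* Regard $\mathcal A^N$ as a structure with the relations $E_x$, and mark $W$ and $W'$. The number of homomorphisms into it from an instance with two marked variables is $\prod_i h(W_i,W_i')$. Other marked structures reduce to this case by adding isolated variables and equality constraints, since equality is $\bigcap_xE_x$.

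The product is zero unless $\theta(W,W')\subseteq\operatorname{supp}h$. In that case it equals $\prod_i h_1(W_i)\prod_i h_2(W_i')>0$. Automorphisms preserve these counts, which proves the first claim. The counts depend only on the two types and on $\theta$, so Lovász's theorem proves the second. ∎

**Lemma 4.** *Let $O$ be the orbit of a padded word. There is a distribution $P$ on $\mathcal A$, with entries bounded below by a positive constant, such that a uniform element of $O$ has type $P+o(1)$ with probability $1-o(1)$. Moreover,*

$$\log|O/\theta|=N\,H_P([a]_\theta)+o(N)\qquad(\theta\in\Theta).$$

*Proof.* The type $P_0$ of the padded word has all entries at least some constant $\eta_0>0$. An instance with one distinguished variable has a positive count vector $h(a)$. Define the lattice

$$L=\Big\{v\in\mathbb Z^{\mathcal A}:\ \sum_av_a=0,\ \ \prod_ah(a)^{v_a}=1\text{ for all such }h\Big\}.$$

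It does not depend on $N$. By Lovász's theorem, $W\in O$ exactly when $N(\operatorname{type}(W)-P_0)\in L$.

Let $P$ maximize entropy among distributions in $P_0+\operatorname{span}_{\mathbb R}L$. Since $P_0$ is positive, so is $P$, and optimality gives $\log P\perp L$. The product distribution $P^N$ is therefore constant on $O$. Also,

$$\log q\ge H(P)=-\sum_aP_0(a)\log P(a),$$

so $P(a)\ge q^{-1/\eta_0}$ for every $a$.

Rounding in a fixed basis of $L$ gives a type class in $O$ whose type is within $O(1/N)$ of $P$. Its $P^N$-probability is at least $N^{-O(1)}$. Thus the uniform distribution on $O$ is $P^N$ conditioned on an event of probability at least $N^{-O(1)}$. By Hoeffding's inequality, its type is within $N^{-1/3}$ of $P$ with probability $1-o(1)$.

By transitivity, the $\theta$-class of a uniform element of $O$ is uniform on $O/\theta$. With probability $1-o(1)$, it lies in a typical set of size at most $2^{NH_P([a]_\theta)+o(N)}$. Each element of that set has probability at most $2^{-NH_P([a]_\theta)+o(N)}$. These two bounds give the stated size. ∎

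### C.2 Proof of Theorem 2

Fix the padded data $Z$ and the query $x$. Let $O$ be the orbit of $Z$, let $P$ be given by Lemma 4, and put $M=\lceil(1+\eta)N\rceil$. Call a wrong output vector of a padded word a *competitor* if its orbit is no larger than that of the true output. A decoding error requires some competitor to match all $M$ responses.

**Counting Competitors.** For each competitor, choose a padded word $Z'$ that produces it. Permute its padding within $E_x$-classes so that every pair in $E_x$ occurs as some $(Z_i,Z_i')$. This is possible once $\lceil\eta m\rceil\ge q$. It changes neither the type of $Z'$ nor its outputs or responses on $x$. Now $\theta=\theta(Z,Z')$ strictly contains $E_x$.

Group the competitors by $\theta$ and by the orbit $O'$ of $Z'$. Since orbits are unions of type classes, there are $N^{O(1)}$ groups. The group $\Gamma$ is transitive on $O'/E_x$ and on $O'/\theta=O/\theta$. The competitors in one group all lie over the $\theta$-class of $Z$, so their number is at most

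$$\frac{|O'/E_x|}{|O/\theta|}\le\frac{|O/E_x|}{|O/\theta|}=2^{NH_\theta+o(N)},\qquad H_\theta=H_P([a]_{E_x}\mid[a]_\theta).\tag{6}$$

The quantity $H_\theta$ is bounded below by a positive constant, because the entries of $P$ are and $\theta\supsetneq E_x$.

**Probability of a Match.** Let $P'$ be the distribution associated with $O'$, and let $(W,W')=(gZ,gZ')$ for uniform $g\in\Gamma$. With probability $1-o(1)$, their types are $T=P+o(1)$ and $T'=P'+o(1)$. By Lemma 3, given these types, the pair is uniform among pairs of those types with $\theta(W,W')=\theta$.

Compare this with a uniform pair of types $T,T'$ that is merely $\theta$-related. Given the first word, the second is obtained by arranging its symbols uniformly within the positions of each $\theta$-class. All symbols have frequency bounded below, so every pair in $\theta$ occurs in some coordinate with probability $1-o(1)$. The two distributions are therefore within $o(1)$ in total variation. It follows that

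$$\Pr(W_1=a,W_1'=b)=\frac{P(a)P'(b)}{P'([a]_\theta)}+o(1)\qquad((a,b)\in\theta).$$

In particular, given that a true coded row equals $a$, the competitor matches its response with probability $P'([a]_{E_x})/P'([a]_\theta)+o(1)$.

With probability $1-o(1)$, the $M$ true coded rows have empirical distribution $P+o(1)$. This event does not depend on the competitor. Condition on any such sequence of rows. Since the $g_l$ are independent, the probability that the competitor matches every response is

$$2^{-M\sum_aP(a)\log\frac{P'([a]_\theta)}{P'([a]_{E_x})}+o(M)}\le2^{-MH_\theta+o(M)},$$

by nonnegativity of conditional relative entropy.

By (6), each group contributes at most $2^{-(M-N)H_\theta+o(N)}$ to the union bound. Since $M-N\ge\eta N$ and there are polynomially many groups, the error probability is $o(1)$. ∎

## Appendix D: Proofs of the Finite Converses

### D.1 An Entropy Lemma

In this appendix, $\approx$, $\lesssim$ and $\gtrsim$ allow an additive error $o(m)$. We use the blocks of Lemma 1 with $M=m+o(m)$.

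**Lemma 5.** *Let $U,V$ be functions on a fixed finite set $R$. Along a sequence $m\to\infty$, let $r_1,\dots,r_m$ be independent and uniform on $R$, and let $c_l\in R$, for $l\in D_0\cup\dots\cup D_3$, be jointly distributed with them. Suppose that for every decoding set $\mathcal D$ and each $F\in\{U,V,\mathrm{id}_R\}$,*

$$H\big((F(r_i))_{i\le m}\ \big|\ (F(c_l))_{l\in D_w,\,w\in\mathcal D}\big)=o(m).$$

*Then $(U(r),V(r))$ has a block-rank-one distribution for uniform $r\in R$.*

*Proof.* **Step 1: Entropies of the blocks.** The hypothesis for $\mathrm{id}_R$ shows that the $c_l$ in a decoding set have joint entropy at least $M\log|R|-o(m)$. Hence all but $o(m)$ of their marginal distributions are within $o(1)$ of uniform.

Put $Z=(U,V)$. For $F\in\{U,V,Z\}$, write $F_w=(F(c_l))_{l\in D_w}$, and let $H(F)$ be the entropy of $F$ under the uniform distribution. Subadditivity gives $H(F_w)\lesssim m_wH(F)$.

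A decoding set nearly determines $(F(r_i))_i$, which has entropy $mH(F)$. Therefore $H(F_w)\approx m_wH(F)$, the three $F_w$ in a decoding set are nearly independent, and each $F_w$ is nearly determined by $(F(r_i))_i$. In particular, the $F_w$ in a decoding set nearly determine the remaining one. Here "nearly" always means up to $o(m)$ in entropy.

Set $u=sH(U)$, $v=sH(V)$, $z=sH(Z)$, and $\iota=u+v-z$.

**Step 2: Two copies.** Let $S=(Z_0,Z_1,Z_2,Z_3)$. Resample $S$ conditionally on $(Z_0,Z_3,U_1,U_2)$ to obtain $S'$. Then resample $S'$ conditionally on $(Z_0',Z_1',V_2',V_3')$ to obtain $S''$, using fresh randomness. All three have the same distribution. Put $W=U_2''$.

By Step 1,

$$H(W\mid S,S')=H(U_2\mid Z_0,Z_1,V_2,V_3)\approx z-v\approx H(W\mid V_2').$$

Consequently $I(W;S\mid V_2')\approx0$, and

$$I(W;Z_2)\le I(W;S,S')\approx\iota.\tag{7}$$

Similarly,

$$H(V_2'\mid S)=H(V_2\mid Z_0,Z_3,U_1,U_2)\approx z-u\approx H(V_2'\mid U_2).$$

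The chain rule now gives

$$I(W;S\mid U_2)\le I(V_2';S\mid U_2)+I(W;S\mid U_2,V_2')\approx0.\tag{8}$$

By (8) and the near-independence of $Z_2$ and $(Z_0,Z_1)$, the pair $(W,V_2)$ is nearly independent of $(Z_0,Z_1)$.

Next, $V_2$ is nearly determined by $(V_0,V_1,V_3)$, and $V_3=V_3''$. Also, $W$ is nearly determined by $(U_0'',U_1'',U_3'')=(U_0,U_1,U_3'')$. So $(Z_0,Z_1,Z_3'')$ nearly determines both variables, and

$$H(W,V_2)\approx H(W,V_2\mid Z_0,Z_1)\lesssim H(Z_3'')\approx z.$$

Thus $I(W;V_2)\gtrsim\iota$. Combining this with (7) and (8) yields

$$\begin{aligned}
I(W;V_2\mid U_2)&\approx0,\\
I(W;U_2\mid V_2)&=I(W;Z_2)-I(W;V_2)\approx0,\\
I(U_2;V_2\mid W)&=I(U_2;V_2)+I(W;V_2\mid U_2)-I(W;V_2)\approx0.
\end{aligned}\tag{9}$$

**Step 3: Passing to one row.** Order $D_2$. Write $U^l=U(c_l)$ and $V^l=V(c_l)$, and let $T_l=(W,U^{<l},V^{<l})$. The chain rule gives

$$\sum_l I(U^l;V^l\mid T_l)\le I(U_2;V_2\mid W)\approx0.$$

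It also gives

$$\sum_lH(U^l\mid V^l,T_l)\ge H(U_2\mid V_2,W)\approx z-v\approx\sum_lH(U^l\mid V^l),$$

where the last step uses the nearly uniform marginals. Hence $\sum_lI(T_l;U^l\mid V^l)\approx0$. The same holds with $U$ and $V$ exchanged. Since $s$ is proportional to $m$, we can choose $l$ so that $c_l$ tends to uniform and all three conditional informations tend to zero.

The posterior distribution of $(U^l,V^l)$ given $T_l$ is a random point of a fixed compact simplex. Pass to a subsequence on which its law converges weakly. Let $T$ have the limiting law, and draw $(U,V)$ from the distribution $T$. Then $(U,V)$ has the distribution $P$ induced by uniform $r$. By continuity of entropy,

$$I(T;U\mid V)=I(T;V\mid U)=I(U;V\mid T)=0.$$

The first two equalities say that, almost surely, the ratio $T(a,b)/P(a,b)$ on the support of $P$ depends only on $a$, and also only on $b$. It is therefore constant on each connected component of the bipartite support graph. The third equality says that $T$ is almost surely a product distribution.

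For each component, choose a value of $T$ with these properties that gives the component positive mass. On that component's rows and columns, $P$ is proportional to $T$ and so has rank one. None of these rows or columns is zero, so the block is positive. ∎

### D.2 Proofs of Theorems 4 and 5

Sufficiency in Theorem 4 follows from Theorem 2.

For necessity, take near-perfect commuting codes and an instance with solution set $R\subseteq\mathcal A^J$. Independent uniform solutions $r_1,\dots,r_m$ define $J$ datasets, one for each variable. Encode all of them with the same realization of the code, and let $c_l$ be the tuple of their $l$-th coded rows.

A constraint says that two of these datasets have equal output vectors on some query. Since the code is commuting, their responses to that query are equal too. Hence $c_l\in R$.

The probability of a decoding error for any of the $J$ datasets, any query, or any of the three decoding sets is at most $3J|\mathcal X|\delta=o(1)$. Fix a realization of the code that achieves this bound on the random data.

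Each variable is determined by its outputs on all queries. By Fano's inequality, the hypothesis of Lemma 5 therefore holds whenever $U$ and $V$ are tuples of variables. The lemma shows that $f$ is balanced, which proves Theorem 4.

For Theorem 5, apply the same argument with $J=1$ and $R=\mathcal A$, taking $U$ and $V$ to be tuples of outputs. Now $c_l\in R$ holds automatically, so the code need not be commuting. ∎

### D.3 Proof of Corollary 2

Suppose that near-perfect codes exist, and take a uniform row. A block-rank-one distribution with at most two columns has one or two blocks. By Theorem 5, each output is therefore either independent of, or determined by, any given tuple of outputs.

Choose a minimal list of outputs $y_1,\dots,y_r$ that determines the row. None is determined by the others, so each is nonconstant and independent of the others. Every bit pattern therefore occurs, and $\varphi=(y_1,\dots,y_r)$ is a bijection onto $\mathbb F_2^r$.

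Let an output $F(y_1,\dots,y_r)$ depend on $y_i$. It is not determined by the other bits, so it is independent of them. For some value of those bits, flipping $y_i$ changes $F$, and the conditional probability of $F=1$ is $1/2$. By independence, this probability is $1/2$ for every value of those bits. Flipping $y_i$ thus always flips $F$. Hence $F$ is a constant plus the sum of the bits on which it depends.

Conversely, if $f$ has the stated form, apply an LT code over $\mathbb F_2$ to the vectors $\varphi(\mathbf a_i)$ and map the coded vectors back by $\varphi^{-1}$. After subtracting $\beta(x)$, the responses are LT-coded symbols of $(\langle\varphi(\mathbf a_i),\psi(x)\rangle)_i$. By [2], any fixed set of $m+O(\sqrt m\log^2(m/\delta))$ of them suffices with probability at least $1-\delta$. Taking $\delta=1/m$ gives near-perfect codes. ∎
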